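# Asymmetric $X$-Secure $T$-Private Information Retrieval: Exact Finite-Message Capacity for Well-Separated Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study asymmetric $X$-secure $T$-private information retrieval (A-XSTPIR) with $N$ databases and a finite number $K\ge2$ of messages. The databases belong to providers, each communication link is a union of providers, and any $T$ databases may collude. We bound the capacity by a linear program. We show that this bound is attained when the pattern of links is nondegenerate and every provider has at least $cT$ databases, where $c$ depends only on the pattern. For $K\ge3$, we also require that no two providers have nearly equal normalized sizes. For non-communicating providers of a common size $X$, with $T<N-X$, we find a sharp threshold: the upper bound of Nomeir, Vithana and Ulukus is the capacity if and only if $T\le X$. The converses hold for arbitrary, possibly nonlinear, schemes.

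## I. Introduction

In private information retrieval (PIR) [1], a user downloads one of $K$ messages from $N$ databases while hiding its index. Sun and Jafar found the capacity without collusion [2] and with collusion [3]. For $m$ replicated databases, any $T$ of which may collude, it equals
$$\gamma_m=\left(1+\rho+\dots+\rho^{K-1}\right)^{-1},\qquad \rho=\min\{1,T/m\}.\tag{1}$$

In PIR with secure storage [4], [5], the contents of any $X$ databases must also be independent of the messages. Jia, Sun and Jafar [5] proved that the capacity tends to $1-(X+T)/N$ as $K\to\infty$ when $N>X+T$. For finite $K$, they settled the cases $N\le X+T$ and $(N,X,T)=(3,1,1)$.

Motivated by storage companies with different policies, Nomeir, Vithana and Ulukus [6] require security only against a given list of communication links. They give an upper bound, and a scheme in which groups of databases act as single databases. The two meet for some patterns, and [7] extends these cases to certain asymmetric collusion patterns. Since each group has at least two members, the grouping rate never exceeds $1/2$. We know of no other exact finite-$K$ results in the literature on this model. Linear programs are known to describe the capacity under arbitrary collusion without security [9], and the asymptotic capacity with graph-based storage [10], [11].

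In this paper, we determine the exact finite-$K$ capacity, with collusion, for two broad classes of systems whose links differ from one another in many databases. The first consists of nondegenerate patterns among large providers, with near ties excluded when $K\ge3$. Here the links can be treated separately: the capacity is obtained by imposing, for each link, the download constraints of *insecure* PIR on the databases outside it. The second consists of regular patterns with an expansion property, where the bound of [6] is attained. A further converse shows that this property is also necessary for disjoint links of equal size $X$ when $T<N-X$. Capacities in both classes can be arbitrarily close to $1$.

We use replicated secret sharing [12], whose use for low-download computation appears in [13], and the query layout and random masks of [3]. The treatment of lightly loaded databases, in both the converse and the scheme, follows ideas of Banawan and Ulukus [8]. Our second scheme uses cross subspace alignment [5], vanishing polynomials in the spirit of [10], and the GM-MDS theorem [14], [15]. The new step is to superimpose optimal finite-$K$ schemes, one per link, in the same answer symbols while keeping their *joint* queries private.

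## II. System Model and Problem Formulation

We use the model of [6], with the download conventions of [5]. The messages $W=W_{1:K}$, $K\ge2$, are independent and uniform on $\mathbb F_q^L$. Database $n$ stores $S_n$. The columns of the communication matrix $B_X$ define links $\mathcal X_1,\dots,\mathcal X_M\subsetneq[N]$, and we write $\mathcal E_i=[N]\setminus\mathcal X_i$. Every database lies in some link, possibly a singleton. Security means
$$I(W;S_{\mathcal X_i})=0,\qquad i\in[M].\tag{2}$$

To retrieve $W_\theta$, the user sends queries $Q^{[\theta]}_{1:N}$ that are independent of $(W,S_{1:N})$. Privacy means that the distribution of $Q^{[\theta]}_{\mathcal T}$ does not depend on $\theta$ whenever $|\mathcal T|\le T$, where $T\ge1$. The answer $A_n^{[\theta]}$ is a function of $(Q_n^{[\theta]},S_n)$, and the answers and queries determine $W_\theta$.

Let $D_n\ge H(A_n^{[\theta]}\mid Q_n^{[\theta]})$ be the expected download from database $n$, in $q$-ary symbols. The rate is $L/\sum_nD_n$, and the capacity $C$ is its supremum over all schemes and all $L$. Storage and upload are unconstrained.

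The databases are partitioned into $J$ *providers* of sizes $N_1,\dots,N_J$ so that every link is a union of providers. This is no restriction, since providers may be singletons. The *pattern* is the list of links viewed as sets of providers. For $w\in\mathbb R^J$ and a union of providers $\mathcal B$, let $w(\mathcal B)$ be the sum of the corresponding entries, and let $|\mathcal B|$ count databases. We use the same sum notation for vectors indexed by databases.

## III. Main Results

Let $D^*$ be the value of the linear program
$$\min_{w\ge0}\ \sum_p w_p\quad\text{s.t.}\quad \gamma_{|\mathcal B|}\,w(\mathcal B)+w(\mathcal E_i\setminus\mathcal B)\ge1,\tag{3}$$
with one constraint for each $i\in[M]$ and each nonempty union of providers $\mathcal B\subseteq\mathcal E_i$.

**Theorem 1.** For all $B_X$, $T$ and $K$, we have $C\le1/D^*$.

**Remark 1.** Taking $\mathcal B=\mathcal E_i$ and summing the inequalities $w(\mathcal E_i)\ge1/\gamma_{|\mathcal E_i|}$ recovers [6, Thm. 2].

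To state when this bound is tight, consider the covering program of the pattern and its dual,
$$\tau=\min_{w\ge0}\Big\{\sum_pw_p:\ w(\mathcal E_i)\ge1\ \ \forall i\Big\}=\max_{y\ge0}\Big\{\sum_iy_i:\sum_{i:\,p\in\mathcal E_i}y_i\le1\ \ \forall p\Big\}.\tag{4}$$
We call the pattern *nondegenerate* if the minimizer $w^0$ is unique and, for each $p$ with $w^0_p=0$, the $p$th dual constraint is strict at every maximizer.

**Theorem 2.** For each nondegenerate pattern there is a constant $c$ such that the following holds for every $T$ and all sizes with $N_{\min}=\min_pN_p\ge cT$.

1. If $K=2$, then $C=1/D^*$.
2. If any two of the numbers $N_p/w_p^0$ with $w^0_p>0$ differ by a factor of at least $1+cT/N_{\min}$, then $C=1/D^*$ for every $K\ge2$.

In both cases, the providers with $w_p^0=0$ can be dropped without loss.

**Remark 2.** The pattern in which any $x$ of the $J$ providers communicate, $1\le x<J$, is nondegenerate, with $w_p^0=1/(J-x)$. For any fixed nondegenerate pattern, the condition in part 2 excludes only an $O(T/s)$ fraction of the size vectors in $[s,2s]^J$.

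We call the providers *isolated* if the links are exactly the individual providers.

**Corollary 1.** Consider $J\ge3$ isolated providers with $N_1\ge(2J+1)T$, $N_2\ge N_1+T$, and $N_p\ge N_2+2T$ for $p\ge3$. For every $K\ge2$,
$$C=\frac{J-2+\gamma_{N_2}}{J-1+\gamma_{N_2}/\gamma_{N_1}}.\tag{5}$$

In this range, adding databases to any provider other than the two smallest leaves the capacity unchanged.

Next, call $B_X$ *regular* if all links have the same size $X$ and all databases lie in equally many links. The bound of [6] then reads
$$C\le\frac{N-X}{N}\,\gamma_{N-X}.\tag{6}$$

**Theorem 3.** Let $B_X$ be regular. If any $j$ links together contain at least $X+(j-1)T$ databases, for all $j\in[M]$, then (6) is an equality for every $K\ge2$.

**Theorem 4.** If $B_X$ is regular and $X<T<N-X$, then (6) is strict for every $K\ge2$.

Since $j$ disjoint links of size $X$ contain $jX$ databases, we obtain a sharp threshold.

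**Corollary 2.** For $J$ isolated providers of size $X$, with $T<N-X$ and $K\ge2$, we have $C=\frac{J-1}{J}\gamma_{N-X}$ if and only if $T\le X$.

## IV. Achievable Schemes

### A. Storage and Query Structure

Write $W_k=\sum_{i=1}^MW_k^{(i)}$, with shares chosen uniformly subject to this equation. Database $n$ stores the shares with $n\in\mathcal E_i$. Link $i$ misses the $i$th share, so (2) holds.

The user draws independent uniform invertible $L\times L$ matrices $G_1,\dots,G_K$. Database $n$ receives the products $\Psi_{n,i,k}P_{n,i,k}G_k$ and returns
$$A_n=\sum_{i:\,n\in\mathcal E_i}\ \sum_{k=1}^K\Psi_{n,i,k}P_{n,i,k}G_kW_k^{(i)}.\tag{7}$$
The matrices $\Psi$ are fixed and do not depend on $\theta$. The matrices $P$ are deterministic functions of $\theta$. We impose the following condition.

> **(R)** For all $\theta$, $k$ and $|\mathcal T|\le T$, the matrix obtained by stacking all $P_{n,i,k}$ with $n\in\mathcal T\cap\mathcal E_i$, $i\in[M]$, has full row rank.

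Under (R), multiplication by $G_k$ makes each stack uniform among full-rank matrices of its size, independently over $k$. Hence (R) implies privacy. Since the user can invert $G_\theta$, we absorb $G_k$ into $W_k^{(i)}$ from now on.

We choose all constants in the algebraic closure $\mathbb F$ of $\mathbb F_q$. They lie in a finite extension, over which the scheme operates, and grouping $q$-ary symbols preserves the rate. We repeatedly use the following *genericity principle*: finitely many full-rank conditions on matrices that depend rationally on a point of an affine space over $\mathbb F$ can be met simultaneously if each can be met separately. Indeed, each defines a nonempty Zariski open set.

We also use the layout of [3], which we call the *standard layout*. Fix $m\ge T$ and a positive integer $\kappa$. For each nonempty $\mathcal K\subseteq[K]$, an answer has
$$\kappa\,T^{K-|\mathcal K|}(m-T)^{|\mathcal K|-1}$$
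rows of *type* $\mathcal K$, where $0^0=1$. Each message occurs in $b=\kappa m^{K-1}$ rows, and there are $b/\gamma_m$ rows in total. Let $\sigma_k$ be the $0/1$ matrix that places $b$ symbols in the rows whose type contains $k$.

Given $\theta$, call a row *pure* if its type omits $\theta$. For each nonempty $\mathcal K\not\ni\theta$, split the rows of types $\mathcal K$ and $\mathcal K\cup\{\theta\}$ into *units*, each with $T$ rows of the first type and $m-T$ of the second. Each unit is given $m$ interference coordinates, called *lanes*, which are shared by the messages in $\mathcal K$. Every undesired message then has $b$ lanes.

### B. Scheme with Unequal Loads

**Lemma 1.** Let $d_1,\dots,d_N$ be positive rationals satisfying the following conditions.

(a) Each $\mathcal E_i$ contains a set $\mathcal B_i$ of $m_i\ge T$ databases such that, with $\beta_i=\gamma_{m_i}d(\mathcal B_i)/m_i$:

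- $m_i\beta_i+d(\mathcal E_i\setminus\mathcal B_i)\ge1$;
- $d_n\le\beta_i$ on $\mathcal E_i\setminus\mathcal B_i$;
- either $d_n$ is constant on $\mathcal B_i$, or $K=2$ and $\beta_i\le d_n\le2\beta_i$ on $\mathcal B_i$.

(b) The number $2MT\max_nd_n$ is at most $1$, and at most $d(\mathcal X_i\setminus\mathcal X_j)$ for all $i\ne j$.

Then the rate $1/\sum_nd_n$ is achievable.

We prove Lemma 1 by constructing the scheme. Take $L$ sufficiently divisible, and put $D_n=Ld_n$, $D_{\max}=\max_nD_n$ and $b_i=L\beta_i$. Fix distinct points $\alpha_1,\dots,\alpha_N$. For share $i$, call the databases in $\mathcal B_i$ *heavy* and the others in $\mathcal E_i$ *light*.

*Step 1: Layouts.* If the heavy loads of share $i$ are equal, the heavy databases use the standard layout with $m=m_i$ and $b=b_i$. Otherwise $K=2$, and heavy database $n$ has $D_n-b_i$ rows of each singleton type and $2b_i-D_n$ rows of type $\{1,2\}$. This second layout has $b_i$ lanes, and $\sum_{n\in\mathcal B_i}(D_n-b_i)=Tb_i$ pure rows in total.

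At a heavy database, set $\Psi_{n,i,k}=\Phi_{n,i}\sigma_k$, where $\sigma_k$ is the placement matrix of its layout and $\Phi_{n,i}$ is invertible and independent of $\theta$. At a light database, set $\Psi_{n,i,k}=I_{D_n}$.

*Step 2: Undesired messages.* Fix $\theta$, and let $\mu_i\le D_{\max}$ be the number of lanes of share $i$. Let $H_i(x)$ be a $b_i\times L$ matrix polynomial of degree less than $T$. Place $H_i(x)W_k^{(i)}$ in the lanes of message $k$ and sum over $k\ne\theta$. This gives a vector $\mathbf u_i(x)$ of $\mu_i$ polynomials of degree less than $T$.

A heavy database $n$ places the entries of $\mathbf u_i(\alpha_n)$ bijectively in its rows of type other than $\{\theta\}$, and then applies $\Phi_{n,i}$. We choose the placements so that *each lane occupies a pure row at exactly $T$ heavy databases*. In the standard layout, cyclic shifts within each unit do this. In the second layout, list the pure rows database by database and assign lanes cyclically; at each database, the unused lanes fill the rows of type $\{1,2\}$.

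Let $\Lambda_{n,i}$ be the resulting $D_n\times\mu_i$ matrix, which is $\Phi_{n,i}$ times an injective placement matrix. At a light database, $\Lambda_{n,i}$ is instead a free $D_n\times\mu_i$ matrix. We require its columns in the lanes of each undesired message to have rank $D_n$, which is possible since $D_n\le b_i$. In both cases, share $i$ contributes interference $\Lambda_{n,i}\mathbf u_i(\alpha_n)$.

For $k\ne\theta$, each $P_{n,i,k}$ is thus a full-row-rank matrix times $H_i(\alpha_n)$. The values of $H_i$ at any $T$ points are arbitrary, and each stack in (R) has at most $MTD_{\max}\le L$ rows. Hence (R) holds for $k\neq\theta$ when the $H_i$ are generic.

*Step 3: The desired message.* In the answer space $\mathcal A=\bigoplus_n\mathbb F^{D_n}$, define
$$Y_i=\bigoplus_{n\in\mathcal E_i}\operatorname{im}\Psi_{n,i,\theta},\qquad Z_i=\big\{(\Lambda_{n,i}\mathbf u(\alpha_n))_{n\in\mathcal E_i}:\deg\mathbf u<T\big\},\qquad Z=\sum_iZ_i,$$
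where vectors in $Y_i$ and $Z_i$ are zero on $\mathcal X_i$. After undoing the $\Phi_{n,i}$, the space $Y_i$ consists of the vectors on $\mathcal E_i$ whose pure rows vanish. By interpolation, $Z_i$ projects isomorphically onto the pure rows. Therefore
$$Y_i\oplus Z_i=\bigoplus_{n\in\mathcal E_i}\mathbb F^{D_n},\qquad \dim Y_i=m_ib_i+D(\mathcal E_i\setminus\mathcal B_i)\ge L.\tag{8}$$
The columns of the matrices $\Psi_{n,i,\theta}$ form a basis of $Y_i$. In this basis, a linear map $P_i:\mathbb F^L\to Y_i$ specifies the blocks $P_{n,i,\theta}$. The next two lemmas are proved in Section VII.

**Lemma 2.** The matrices $\Phi_{n,i}$ and $\Lambda_{n,i}$ can be chosen so that $Y_i\cap Z=0$ for all $i$ and $\theta$.

**Lemma 3.** For each $\theta$, there are a linear map $\varphi:\mathcal A\to\mathbb F^L$ vanishing on $Z$ and maps $P_i:\mathbb F^L\to Y_i$ such that $\varphi P_i=I$ for all $i$, and (R) holds for $k=\theta$.

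The answer vector is $\sum_iP_iW_\theta^{(i)}$ plus an element of $Z$. Applying $\varphi$ gives $\sum_iW_\theta^{(i)}=W_\theta$. This proves Lemma 1.

### C. Scheme with Equal Loads

Lemma 1 keeps the interference of different shares independent. To reach the threshold $T=X$, we align it instead.

Under the assumptions of Theorem 3, let $m=N-X$. There are at least two links, so $m\ge T$. Use the standard layout with $\kappa=1$, and set $\Psi_{n,i,k}=\sigma_k$ and $L=mb=m^K$. Choose distinct points $\alpha_1,\dots,\alpha_N,f_1,\dots,f_m$, and let $\pi_i(x)=\prod_{n\in\mathcal X_i}(x-\alpha_n)$. Split each $W_\theta^{(i)}$ into blocks $W^{(i)}_{\theta,l}\in\mathbb F^b$, $l\in[m]$. With $b\times L$ matrix polynomials $H_i$ of degree less than $T$, define
$$\mathbf a(x)=\sum_{i,l}\frac{\pi_i(x)}{\pi_i(f_l)(x-f_l)}W_{\theta,l}^{(i)},\qquad \mathbf v_k(x)=\sum_i\pi_i(x)H_i(x)W_k^{(i)}\quad(k\ne\theta).\tag{9}$$
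Their values at $\alpha_n$ involve only shares held by database $n$. The function $\mathbf a$ equals $\sum_lW_{\theta,l}/(x-f_l)$ plus a polynomial of degree less than $X$. Each $\mathbf v_k$ has degree less than $X+T$.

Place the entries of $\mathbf a(\alpha_n)$ in the rows whose type contains $\theta$, and the entries of $\mathbf v_k$ in the lanes of message $k$. A row of type $\{\theta\}$ gives $N=m+X$ values of one entry of $\mathbf a$. These determine that entry, and hence its residues.

Now fix a unit. Let $\mathbf a'$ consist of its $m-T$ entries of $\mathbf a$, and let $\mathbf v'$ be the sum of the undesired contributions to its $m$ lanes. Define
$$\Theta(x)=\operatorname{diag}(r_1(x),\dots,r_m(x))\,\Omega,\qquad r_j(x)=\prod_{t=0}^{T-1}(x-f_{j+t}),$$
where indices are modulo $m$ and $\Omega$ is an $m\times(m-T)$ Vandermonde matrix with distinct nodes. Since $\Theta(\alpha_n)$ has full column rank, there is an invertible $\Gamma_n$ with $\Gamma_n\Theta(\alpha_n)=\binom{0}{I}$. In this unit, database $n$ returns
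$$\Gamma_n\mathbf v'(\alpha_n)+\binom{0}{\mathbf a'(\alpha_n)}=\Gamma_n\mathbf y(\alpha_n),\qquad \mathbf y=\mathbf v'+\Theta\mathbf a'.\tag{10}$$
This agrees with the layout, the first $T$ rows being pure.

The factor $r_j$ cancels $T$ poles. Thus $y_j$ has simple poles in a known set of $m-T$ points, and a polynomial part of degree less than $X+T$. Clearing denominators gives a polynomial of degree less than $N$, so the user recovers $\mathbf y$. Its residue at $f_l$ is $\Theta(f_l)\operatorname{Res}_{f_l}\mathbf a'$. Exactly $m-T$ of the $r_j(f_l)$ are nonzero, so $\Theta(f_l)$ is injective. The user therefore obtains all residues of $\mathbf a$, that is, $W_\theta$.

The rate is $mb/(Nb/\gamma_m)=m\gamma_m/N$. Condition (R) is verified in the proof of Theorem 3.

## V. Examples

### A. Example 1

Let $N=6$ and $K=T=2$, with links $\{1,2\}$, $\{3,4\}$, $\{5,6\}$. The scheme of Section IV-C has $m=b=4$ and $L=16$. For $\theta=1$, write $\Gamma_n\mathbf v_2(\alpha_n)=(z_{n,1},\dots,z_{n,4})$. Database $n$ returns six symbols:

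| Type | Answer symbols |
|---|---|
| $\{1\}$ | $a_1(\alpha_n),\ a_2(\alpha_n)$ |
| $\{2\}$ | $z_{n,1},\ z_{n,2}$ |
| $\{1,2\}$ | $a_3(\alpha_n)+z_{n,3},\ a_4(\alpha_n)+z_{n,4}$ |

The capacity is $16/36=4/9$. Grouping [6] gives $3/10$, and the asymptotic rate of [5] is $1/3$. If $T$ is raised to $3$, the bound (6) equals $8/21$, and the capacity is strictly smaller by Theorem 4.

### B. Example 2

Take isolated providers of sizes $14$, $16$, $20$, with $K=T=2$. Corollary 1 gives $C=119/190\approx0.6263$, and enlarging the third provider does not change this value. The lower and upper bounds of [6] are approximately $0.4630$ and $0.6287$, so neither is tight.

### C. Example 3

Take four providers with links $\{1,4\}$, $\{2,4\}$, $\{3\}$, written as sets of providers. The unique solutions of (4) are $w^0=(\frac12,\frac12,\frac12,0)$ and $y=(\frac12,\frac12,\frac12)$. The fourth dual constraint is strict, so the pattern is nondegenerate. Under the size conditions of Theorem 2, dropping provider $4$ is exactly optimal, although it is needed by no constraint to lie in every link.

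## VI. Conclusions

We obtained the exact finite-$K$ capacity of A-XSTPIR for nondegenerate patterns among large providers, excluding near ties when $K\ge3$, and for regular expanding patterns. For equal isolated providers with $T<N-X$, the bound of [6] is tight exactly up to $T=X$. We have not determined the capacity beyond this threshold, nor in general for degenerate patterns, small unequal providers, or near ties with $K\ge3$.

## VII. Proofs

We write $H^\theta$ and $I^\theta$ for quantities in which the answers are $A=A^{[\theta]}_{1:N}$ and all queries are conditioned on. Queries are independent of the messages and storage. Privacy therefore implies that such a quantity does not depend on $\theta$ if it involves the answers of at most $T$ databases, together with any messages and stored contents.

**Proof of Theorem 1.** We adapt the recursions of [5], [8]. Fix a link $\mathcal X$ with complement $\mathcal E$, and a set $\mathcal B\subseteq\mathcal E$ of size $m\ge1$. Let $\rho$ be as in (1), and put
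$$h_k=H^k(A_{\mathcal B}\mid S_{\mathcal X},W_{1:k-1}),\qquad g_k=H^k(A_{\mathcal B}\mid S_{\mathcal X},W_{1:k}).$$
By security and decodability,
$$h_k-g_k=L-H^k(W_k\mid A_{\mathcal B},S_{\mathcal X},W_{1:k-1})\ge L-D(\mathcal E\setminus\mathcal B).\tag{11}$$
For $k<K$, let $F_k(t)$ be the average of $H^{k+1}(A_{\mathcal T}\mid S_{\mathcal X},W_{1:k})$ over the $t$-subsets $\mathcal T\subseteq\mathcal B$. By submodularity, $F_k$ is concave, with $F_k(0)=0$ and $F_k(m)=h_{k+1}$. Privacy and concavity give
$$g_k\ge F_k(\min\{T,m\})\ge\rho h_{k+1}.\tag{12}$$
Iterating (11) and (12), and using $g_K\ge0$, yields
$$D(\mathcal B)\ge h_1\ge\big(L-D(\mathcal E\setminus\mathcal B)\big)/\gamma_m.$$
The total downloads from the providers, divided by $L$, are therefore feasible in (3). ∎

**Proof of Lemma 2.** Put $\Lambda_{n,j}=0$ for $n\in\mathcal X_j$. It suffices to make the map
$$(\mathbf u_j)_{j\ne i}\longmapsto\Big(\sum_{j\ne i}\Lambda_{n,j}\mathbf u_j(\alpha_n)\Big)_{n\in\mathcal X_i}\tag{13}$$
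injective for all $i$ and $\theta$. Indeed, an element of $Y_i\cap Z$ vanishes on $\mathcal X_i$. It then lies in $Z_i$ by injectivity, and is zero by (8).

Fix $i$ and $\theta$. At a heavy database, $\Lambda_{n,j}$ ranges over all $D_n\times\mu_j$ matrices as $\Phi_{n,j}$ ranges over all square matrices. At a light database it is free. By the genericity principle, it is enough to find one unrestricted choice of the $\Lambda_{n,j}$ for which (13) is injective. The rank requirements of Steps 1 and 2 can then be imposed simultaneously.

For each $j\ne i$ and $n\in\mathcal X_i\setminus\mathcal X_j$, reserve
$$t_{n,j}=\frac{T\mu_jD_n}{D(\mathcal X_i\setminus\mathcal X_j)}\le\frac{\min\{\mu_j,D_n\}}{2M}$$
rows of database $n$ for share $j$. The inequality follows from (b), and these numbers are integers when $L$ is sufficiently divisible. The reserved sets can thus be chosen disjoint.

List the $T\mu_j$ rows reserved for $j$ database by database, and assign its lanes to them cyclically. Let each row evaluate only its assigned lane. Since $t_{n,j}\le\mu_j$, each lane is evaluated at $T$ distinct points. Hence (13) is injective. ∎

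**Proof of Lemma 3.** Let $\varphi$ range over the linear maps $\mathcal A\to\mathbb F^L$ vanishing on $Z$, let $\Xi_i$ range over the linear maps $\mathbb F^L\to Y_i$, and set $P_i=\Xi_i(\varphi\Xi_i)^{-1}$. By the genericity principle, it suffices to satisfy (R) for one fixed $\mathcal T$.

Enumerate the coordinates of all the spaces $Y_j$ that belong to databases in $\mathcal T$ as $e_1,\dots,e_r$. Here $e_s$ is a coordinate functional on $Y_{j(s)}$, and $r\le MTD_{\max}\le L$. Consider the tuples $(\varphi_1,\dots,\varphi_L)$ of functionals that vanish on $Z$ and satisfy
$$\varphi_s|_{Y_{j(s)}}=e_s,\qquad s\le r.\tag{14}$$
By Lemma 2, they form a nonempty affine space. We claim that some tuple is linearly independent on every $Y_i$. By genericity again, it suffices to treat one $i$.

The $\varphi_s$ with $s\le r$ and $j(s)=i$ are independent on $Y_i$ by (14). For $j\ne i$, let $U_j$ be the space of functionals that vanish on $Z$ and are supported on $\mathcal X_j\setminus\mathcal X_i$. By (b),
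$$\dim U_j\ge D(\mathcal X_j\setminus\mathcal X_i)-\dim Z\ge2MTD_{\max}-MTD_{\max}\ge r.$$
Elements of $U_j$ vanish on $Y_j$, so adding one to a $\varphi_s$ with $j(s)=j$ preserves (14). They are supported on $\mathcal E_i$ and vanish on $Z_i$, so restriction to $Y_i$ is injective on $U_j$ by (8).

We can therefore adjust the remaining $\varphi_s$, $s\le r$, one at a time, so that each restriction to $Y_i$ avoids the span of the fewer than $r$ earlier ones. Finally, every functional on $Y_i$ extends to one vanishing on $Z$, and $\dim Y_i\ge L$. This allows us to choose $\varphi_{r+1},\dots,\varphi_L$, and proves the claim.

For such a tuple, $\varphi$ maps each $Y_i$ onto $\mathbb F^L$. Take $\Xi_i=P_i$ to be a right inverse. The $s$th row of the stack in (R) is $e_sP_{j(s)}=\varphi_sP_{j(s)}$, which is the $s$th unit row. The stack has full row rank. ∎

**Proof of Theorem 2.** Put $\epsilon=T/N_{\min}\le1/c$. All implied constants depend only on the pattern. Every coefficient $\gamma_{|\mathcal B|}$ in (3) lies in $[1-\epsilon,1]$.

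A feasible point of either program in (4) whose objective is within $\delta$ of $\tau$ lies within $O(\delta)$ of the optimal set. To see this, write it as a convex combination of vertices, plus a nonnegative vector in the primal case.

Let $w$ be a rational optimum of (3). It is feasible in the primal of (4), and $w^0/(1-\epsilon)$ is feasible in (3). Hence $\tau\le D^*\le\tau/(1-\epsilon)$ and $w=w^0+O(\epsilon)$.

Let $(y_{i,\mathcal B})$ be an optimal dual solution of (3), and put $y_i=\sum_{\mathcal B}y_{i,\mathcal B}$. Then $(1-\epsilon)y$ is dual feasible in (4), with value at least $(1-\epsilon)\tau$. So $y$ is within $O(\epsilon)$ of the compact set of maximizers. If $w_p^0=0$ and $c$ is large, nondegeneracy gives $\sum_{i:p\in\mathcal E_i}y_i<1$. The $p$th dual constraint of (3) is then strict, and $w_p=0$ by complementary slackness.

Drop these providers, storing nothing on them. Restrict the links to the remaining databases and keep one copy of each maximal link. Security against these links implies (2). Give each database of provider $p$ the load $d_n=w_p/N_p$. Each difference of two links contains a whole provider, so its load is bounded below by a positive constant, whereas $T\max_nd_n=O(\epsilon)$. Thus condition (b) of Lemma 1 holds for large $c$.

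For part 1, let $\beta_i>0$ solve
$$\sum_{n\in\mathcal E_i}(d_n-\beta_i)^+=T\beta_i,$$
and put $\mathcal B_i=\{n\in\mathcal E_i:d_n>\beta_i\}$. This is a nonempty union of providers, and $\beta_i=d(\mathcal B_i)/(m_i+T)=\gamma_{m_i}d(\mathcal B_i)/m_i$. The largest load in $\mathcal E_i$ occurs at least $T$ times, so it is at most $2\beta_i$. Together with (3), this gives (a).

For part 2, we have $w_p=w_p^0(1+O(\epsilon))$ on the remaining providers. For large $c$, the hypothesis implies that, for any two of them, the smaller load $d_n$ is at most $1-\epsilon$ times the larger. Let $\mathcal B_i$ be the provider in $\mathcal E_i$ with the largest load $d_n$. Since $\gamma_{m_i}\ge1-\epsilon$, condition (a) follows from (3).

In both cases, Lemma 1 achieves $1/D^*$, and Theorem 1 gives the converse. ∎

**Proof of Corollary 1.** Write $\gamma'=\gamma_{N_1}$ and $\gamma''=\gamma_{N_2}$. Let $\mathcal B_1$ be provider $2$, and let $\mathcal B_i$ be provider $1$ for $i\ge2$. The corresponding $J$ constraints of (3) are equalities at
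$$w_2=\dots=w_J=\frac1{J-2+\gamma''},\qquad w_1=\frac{\gamma''}{\gamma'}w_2.$$
Combine these constraints with the multipliers
$$y_1=\frac{J-1-(J-2)/\gamma'}{J-2+\gamma''},\quad y_2=\gamma''y_1+\frac1{\gamma'}-1,\quad y_i=y_1+\frac1{\gamma'}-1\ \ (i\ge3).$$
They are nonnegative because $\gamma'\ge1-1/(2J+1)$. Since $\sum_{i\ge2}y_i=1/\gamma'$, every variable receives coefficient $1$. Thus $w$ is optimal, and $1/\sum_pw_p$ equals (5).

Set $d_n=w_p/N_p$. Condition (a) reduces to $N_1\le\gamma''N_2$ and $N_2\le\gamma''N_p$ for $p\ge3$. Both follow from $\gamma''\ge1-T/N_2$ and the size assumptions. Condition (b) holds because $\min_pw_p=w_2\le1$ and $\max_nd_n\le w_2/(N_1-T)\le w_2/(2JT)$. ∎

**Proof of Theorem 3.** It remains to verify (R) for the scheme of Section IV-C. We use the following case of the GM-MDS theorem [14, Thm. 1.7].

*Let $\mathcal S_1,\dots,\mathcal S_r\subseteq[N]$ have size $m-1$, and suppose that $|\mathcal I|+|\bigcap_{s\in\mathcal I}\mathcal S_s|\le m$ for every nonempty $\mathcal I\subseteq[r]$. Then, for indeterminates $\alpha_1,\dots,\alpha_N$, the polynomials $\prod_{n\in\mathcal S_s}(x-\alpha_n)$ are linearly independent over $\mathbb F(\alpha_1,\dots,\alpha_N)$.*

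Fix $\mathcal T$, and consider the sets $\mathcal E_i\setminus\{n\}$ indexed by the pairs $(n,i)$ with $n\in\mathcal T\cap\mathcal E_i$. Let a nonempty family $\mathcal I$ of pairs involve $j$ links with union $\mathcal U$, and $t$ databases outside $\mathcal U$. A database in $\mathcal U$ occurs in at most $j-1$ of these pairs, and any other occurs in at most $j$. Hence
$$|\mathcal I|\le(j-1)T+t\le|\mathcal U|+t-X.$$
The corresponding intersection has size $N-|\mathcal U|-t$, so the hypothesis holds. In particular, there are at most $m$ pairs. Choose distinct $\alpha_n\in\mathbb F$ that preserve independence for every $\mathcal T$, and then choose the $f_l$.

By (9), $P_{n,i,\theta}$ is the Kronecker product of a row of length $m$ with $I_b$. The $l$th entry of that row is
$$-\pi_i(\alpha_n)\,\frac{\prod_{n'\in\mathcal E_i\setminus\{n\}}(f_l-\alpha_{n'})}{\prod_{n'\in[N]}(f_l-\alpha_{n'})}.$$
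Up to nonzero row and column factors, these rows evaluate independent polynomials of degree $m-1$ at $m$ distinct points. This proves (R) for $k=\theta$.

For $k\ne\theta$, each $P_{n,i,k}$ is an invertible matrix times $H_i(\alpha_n)$. These values are arbitrary for $n\in\mathcal T$, and the stack has at most $mb=L$ rows. Generic $H_i$ therefore satisfy (R). ∎

**Proof of Theorem 4.** Let $m=N-X$, and write the total download of a scheme as $NL/(m\gamma_m)+\delta$. We show that $\delta/L$ is bounded away from zero. Implied constants depend only on $N$, $M$ and $K$.

The proof of Theorem 1 gives $D(\mathcal E_i)\ge L/\gamma_m$ for every $i$. Summing over $i$ and using regularity shows that $\delta\ge0$ and $D(\mathcal E_i)=L/\gamma_m+O(\delta)$.

*Step 1: The recursion is nearly tight.* Fix a link $\mathcal X$ and use the notation of that proof with $\mathcal B=\mathcal E$. Then $h_k=L+g_k$, so
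$$D(\mathcal E)-\frac L{\gamma_m}=\big(D(\mathcal E)-h_1\big)+\sum_{k<K}\rho^{k-1}(g_k-\rho h_{k+1})+\rho^{K-1}g_K.$$
Each term is nonnegative, and hence is $O(\delta)$. By (12) and concavity of $F_k$ between $1$ and $m$,
$$g_k-\rho h_{k+1}\ge\frac{m-T}{m(m-1)}\big(mF_k(1)-h_{k+1}\big).$$
Since $T<m$, we get $mF_k(1)-h_{k+1}=O(\delta)$.

*Step 2: The answers of a link can replace its storage.* Define
$$\iota_k=I^k(A_{\mathcal E};S_{\mathcal X}\mid A_{\mathcal X},W_{1:k}).$$
The answers determine $W_k$, and security gives $I^k(W_k;S_{\mathcal X}\mid A_{\mathcal X},W_{1:k-1})=0$. By the chain rule,
$$\iota_k=I^k(A_{\mathcal E};S_{\mathcal X}\mid A_{\mathcal X},W_{1:k-1})=H^k(A_{\mathcal E}\mid A_{\mathcal X},W_{1:k-1})-h_k.$$
Thus $\iota_1\le D(\mathcal E)-h_1=O(\delta)$. Because $X+1\le T$, privacy applies to each set $\mathcal X\cup\{n\}$, and
$$\iota_{k+1}\le\sum_{n\in\mathcal E}H^k(A_n\mid A_{\mathcal X},W_{1:k})-h_{k+1}\le mF_k(1)+m\iota_k-h_{k+1}.$$
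By induction, $\iota_K=O(\delta)$. Also $H^K(A\mid A_{\mathcal X},W)=g_K+\iota_K$, and security gives
$$I^K(S_{\mathcal X};W\mid A)\le I^K(S_{\mathcal X};W,A_{\mathcal E}\mid A_{\mathcal X})=\iota_K.$$
The ordering of the messages was arbitrary. So, for every $\theta$ and every link $\mathcal X$,
$$H^\theta(A\mid A_{\mathcal X},W)=O(\delta),\qquad I^\theta(S_{\mathcal X};W\mid A)=O(\delta).\tag{15}$$

*Step 3: One retrieval reveals almost all messages.* By privacy, we can couple $Q^{[1]},\dots,Q^{[K]}$, independently of the messages and storage, so that they agree on $\mathcal X_1$. Condition on all these queries. Then $A^{[k]}_{\mathcal X_1}=A^{[1]}_{\mathcal X_1}$, so (15) gives $H(A^{[k]}\mid A^{[1]},W)=O(\delta)$. For every link $\mathcal X_j$,
$$H(A^{[k]}_{\mathcal X_j}\mid A^{[1]})\le H(A^{[k]}\mid A^{[1]},W)+I(S_{\mathcal X_j};W\mid A^{[1]})=O(\delta).$$
The links cover all databases, and $A^{[k]}$ determines $W_k$. Hence $H(W\mid A^{[1]})=O(\delta)$. Using security once more,
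$$KL-O(\delta)\le I(W;A^{[1]})\le I(W;A^{[1]}_{\mathcal E_1}\mid S_{\mathcal X_1})\le D(\mathcal E_1)=\frac L{\gamma_m}+O(\delta).$$
Since $T<m$ and $K\ge2$, we have $1/\gamma_m<K$. Therefore $\delta/L$ is at least a positive constant independent of the scheme, and (6) is strict. ∎
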